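\documentclass{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newcommand{\reals}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\E}{E}

\begin{document}

\title{STOne Previews by a Change of Variables: A Short Proof of the Reconstruction Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Sum-To-One (STOne) transform of Goldstein, Xu, Kelly, and Baraniuk turns compressive measurements into a low-resolution preview by averaging them in groups and applying one small transform. Their main theorem says that this procedure solves the preview equation in the least-squares sense. This article proves the full theorem with a single substitution, after which each equation merely sets one unknown equal to one measurement. The proof needs no preliminary theorem on orthogonality, no separate analysis of the square system, and no weighted least-squares calculation. The same identity gives the mean and variance of a random preview, and extends the theorem to non-orthogonal on/off masks.
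\end{abstract}

\section{Introduction}

A single-pixel camera records coded sums of pixels \cite{spc}. Recovering a full-resolution image from a small number of these sums takes an iterative solver, which is often too slow for a live display. A coarse image that can be computed directly, called a \emph{preview}, is therefore valuable.

Goldstein, Xu, Kelly, and Baraniuk \cite{stone,stonej} designed the STOne transform for this purpose. Their reconstruction theorem \cite[Theorem~2]{stone} gives a closed formula for the least-squares preview at every power-of-two resolution. Its proof keeps the preview pixels as the unknowns. Every equation then involves every unknown, and most of the argument is spent rearranging the resulting quadratic energy.

We change the unknowns before writing down any energy. Applying the coarse transform, up-sampling, and then applying the fine transform has the same effect as up-sampling alone. If we write the preview as the coarse transform of a new vector, both transforms therefore drop out. What remains is the problem of fitting a constant to a list of numbers.

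\subsection{Structure of this Paper}
Section~\ref{sec:back} fixes notation and reviews earlier work. Section~\ref{sec:main} proves the reconstruction theorem and compares the proof with the original. Section~\ref{sec:stat} treats random previews, and Section~\ref{sec:app} applies the substitution to other sensing matrices and error measures.

\section{Background}\label{sec:back}

\subsection{Images and Prolongation}
Fix integers $k,\ell\ge0$, and put $n=2^k$, $\delta=2^\ell$, and $N=n\delta$. An $N\times N$ image consists of $n^2$ patches of size $\delta\times\delta$, and is stored as a vector one patch after another. Accordingly, we write $x_{i,\gamma}$ for entry $\gamma$ of block $i$ of a vector $x\in\reals^{N^2}$, where $1\le i\le n^2$ and $1\le\gamma\le\delta^2$.

Let $1_m$ be the column of $m$ ones, and $I_m$ the $m\times m$ identity. The prolongation operator $P=I_{n^2}\otimes1_{\delta^2}$ copies each coarse pixel across its patch:
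$$(Pw)_{i,\gamma}=w_i.$$
We use one standard fact, that Kronecker products multiply factor by factor \cite{vanloan}:
$$\Big(\bigotimes_j X_j\Big)\Big(\bigotimes_j Y_j\Big)=\bigotimes_j X_jY_j$$
whenever the products $X_jY_j$ are defined. Read entrywise, this is the distributive law.

\subsection{The STOne Transform}
The transform of order $4^m$ is the Kronecker power $S_{4^m}=S_4^{\otimes m}$, where
$$S_4=\tfrac12\,1_41_4^T-I_4$$
and a zeroth power means $I_1$. The stencil $S_4$ \emph{reflects four numbers about their mean}: it replaces $x_j$ by $2\mu-x_j$, where $\mu=(x_1+\dots+x_4)/4$. The mean does not move, so a second reflection undoes the first. Four equal numbers do not move at all. In symbols,
\begin{equation}\label{reflect}
S_4S_4=I_4,\qquad S_41_4=1_4.
\end{equation}

\subsection{Previous Work on Previews}
The dual-scale matrices of Sankaranarayanan et al.\ \cite{muvi,muvij} are built so that sensing an up-sampled image amounts to applying a small Hadamard matrix. This gives a direct preview at one resolution fixed in advance. Thompson and Calderbank \cite{tc} prove a related multi-scale identity between the Walsh--Hadamard and Haar transforms.

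The closest work is \cite{stone} itself, and we know of no other proof of its reconstruction theorem. All theorem numbers and comparisons below refer to this arXiv version. The transform, the statements of Theorems~\ref{thm:recon} and~\ref{thm:stat}, and the idea of combining unit row sums with the Kronecker product rule are due to its authors.

The description of $S_4$ as a reflection is Grover's ``inversion about average'' \cite{grover}. Relations of the form $TP=PQ$ between a fine matrix $T$ and a coarse matrix $Q$ are standard in the theory of equitable partitions \cite[Section~9.3]{gr}, and identity \eqref{key} below is a relation of this kind. No result from the works in this subsection is assumed.

\section{Reconstructing Previews by Substitution}\label{sec:main}

\subsection{The Preview Equation}
The camera measures a subset of the transform coefficients. Let $\Gamma_i$ be the set of measured positions in block $i$. The row selector $R$ is the diagonal matrix with ones at the measured positions and zeros elsewhere. The data vector $b\in\reals^{N^2}$ is zero at unmeasured positions. Its measured entries are arbitrary, so noise is allowed.

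A preview $u\in\reals^{n^2}$ should reproduce the data once it is up-sampled and sensed:
\begin{equation}\label{preview}
RS_{N^2}Pu=b.
\end{equation}

\subsection{The Reconstruction Theorem}
The following is Theorem~2 of \cite{stone}. The number of measurements may vary freely from block to block.

\begin{theorem}\label{thm:recon}
Suppose no $\Gamma_i$ is empty, and let $\hat b_i$ be the average of $b_{i,\gamma}$ over $\gamma\in\Gamma_i$. Then
$$u=S_{n^2}\hat b$$
is the unique least-squares solution of \eqref{preview}. If every $\Gamma_i$ has one element, so that $\hat b$ just lists the measurements, then $u$ is the unique exact solution.
\end{theorem}

\begin{IEEEproof}
Multiply the three matrices
\begin{alignat*}{2}
S_{N^2}&=S_4^{\otimes k}&&\otimes S_4^{\otimes\ell},\\
P&=I_4^{\otimes k}&&\otimes 1_4^{\otimes\ell},\\
S_{n^2}&=S_4^{\otimes k}&&\otimes I_1^{\otimes\ell}
\end{alignat*}
factor by factor. By \eqref{reflect}, the product is the middle line:
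\begin{equation}\label{key}
S_{N^2}PS_{n^2}=P.
\end{equation}
Since $P$ is one-to-one, so is the square matrix $S_{n^2}$. Thus $u=S_{n^2}w$ is an invertible change of variables. It turns the left side of \eqref{preview} into $RPw$. The unmeasured rows read $0=0$, and the others read
\begin{equation}\label{scalar}
w_i=b_{i,\gamma},\qquad\gamma\in\Gamma_i.
\end{equation}
The sum of squared errors separates over $i$, and its $i$th term has derivative $2|\Gamma_i|(w_i-\hat b_i)$. Hence $w=\hat b$ is the only minimizer. With one equation for each $i$, its error is zero.
\end{IEEEproof}

\subsection{Comparison with the Original Proof}
The argument in \cite{stone} has five stages:
\begin{enumerate}
\item A preliminary theorem establishes unit row sums and, by induction, orthogonality for every $S_{4^m}$.
\item A Kronecker calculation gives $S_{N^2}P=S_{n^2}\otimes1_{\delta^2}$.
\item The square case is solved using $S_{n^2}^{-1}=S_{n^2}$.
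\item For the general case, the energy is expanded in the rows of $S_{n^2}$, and a square is completed in each block.
\item These squares are reassembled into a weighted system, which is then solved.
\end{enumerate}
Here one Kronecker calculation replaces the first two stages, and it uses only the two facts \eqref{reflect} about four numbers. The invertibility needed for uniqueness is read off from its result. The last three stages are replaced by inspection of \eqref{scalar}, in which no transform appears.

The original proof is already elementary, and \eqref{key} could be deduced from its second stage together with $S_{n^2}^{-1}=S_{n^2}$. The saving comes from proving \eqref{key} directly and using it at the outset, which makes the other calculations unnecessary.

\section{Statistical Analysis of the Preview}\label{sec:stat}

How close is the preview to the scene? Theorem~3 of \cite{stone} answers this question for random sampling. Its answer follows from the transpose of \eqref{key}.

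Let $A=\delta^{-2}P^T$, so that $Ax$ lists the block means of $x$. The variance of a block is its mean square minus its squared mean. The average of the $n^2$ block variances is therefore
\begin{equation}\label{V}
V(x)=\frac{\|x\|^2}{N^2}-\frac{\|Ax\|^2}{n^2}.
\end{equation}
As a Kronecker power of $S_4$, the matrix $S_{4^m}$ is symmetric with entries $\pm2^{-m}$. The case $\ell=0$ of \eqref{key} says that its square is the identity, so it preserves Euclidean norms.

\begin{theorem}\label{thm:stat}
Fix an image $v\in\reals^{N^2}$. Measure one uniformly random position in each block, independently across blocks. Let $u$ be the preview computed from $b=RS_{N^2}v$. Then, for every pixel $i$,
$$\E u_i=(Av)_i,\qquad \Var u_i=V(v).$$
That is, each pixel is an unbiased estimate of its patch mean, and its variance is the average patch variance.
\end{theorem}

\begin{IEEEproof}
Put $y=S_{N^2}v$. Transposing \eqref{key} gives $S_{n^2}Ay=Av$. Since $\hat b_j$ is a uniform sample from block $j$ of $y$,
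$$\E u=S_{n^2}\E\hat b=S_{n^2}Ay=Av.$$
The samples are independent and enter $u_i$ with coefficients $\pm1/n$, so
$$\Var u_i=\frac1{n^2}\sum_j\Var\hat b_j=V(y).$$
Finally, $\|y\|=\|v\|$ and $\|Ay\|=\|S_{n^2}Ay\|=\|Av\|$. Thus $V(y)=V(v)$ by \eqref{V}.
\end{IEEEproof}

Independence is left implicit in \cite{stone}, but it cannot simply be dropped. If all blocks share one random position $\gamma$, then $u_i=(S_{\delta^2}v_i)_\gamma$, where $v_i$ is the $i$th patch. This has variance zero whenever that patch is constant, whatever the other patches contain.

The proof above also repairs a step. The last line of the proof in \cite{stone} takes the errors $\hat b_j-\E\hat b_j$ to be identically distributed, which can fail. For $1<n<N$, choose $v$ so that $y$ is the first coordinate vector. Then $\hat b_1$ has positive variance, while every other $\hat b_j$ is zero. Only the average of these variances is needed.

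\section{Applications}\label{sec:app}

\subsection{Other Sensing Matrices}
After \eqref{key}, the proof of Theorem~\ref{thm:recon} uses nothing about the transforms. In fact, this identity is exactly what the theorem requires.

\begin{theorem}\label{thm:general}
Let $T$ and $U$ be real square matrices of orders $N^2$ and $n^2$. Theorem~\ref{thm:recon} holds with $T$ and $U$ in place of $S_{N^2}$ and $S_{n^2}$ if and only if $TPU=P$.
\end{theorem}

\begin{IEEEproof}
If $TPU=P$, the argument following \eqref{key} applies unchanged. For the converse, fix $w\in\reals^{n^2}$ and a position $\gamma$. Measure that position in every block, and take $b=RPw$. Then $\hat b=w$, so the exact case of the theorem gives $(TPUw)_{i,\gamma}=w_i$ for all $i$. Since $w$ and $\gamma$ were arbitrary, $TPU=P$.
\end{IEEEproof}

As an example, consider mirrors that discard light instead of negating it. Their patterns are the rows of the $0/1$ matrix
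$$T=\tfrac12\big(NS_{N^2}+1_{N^2}1_{N^2}^T\big),$$
which are not orthogonal for $N>1$. Take
$$U=\frac2N\,S_{n^2}-\frac{2}{n^2(N+1)}\,1_{n^2}1_{n^2}^T.$$
By \eqref{reflect} and symmetry, the STOne matrices fix constant vectors and preserve sums. If $w$ sums to zero, both rank-one terms therefore contribute nothing, and $TPUw=Pw$ by \eqref{key}. On constant vectors, $T$ and $U$ act as the reciprocal scalars $N(N+1)/2$ and $2/(N(N+1))$. Hence $TPU=P$, and $U\hat b$ is the least-squares preview for the raw on/off readings.

\subsection{Robust Previews}
The substitution $u=S_{n^2}w$ leaves the residual vector unchanged, so \eqref{scalar} serves equally well for other error measures. In particular,
$$\|RS_{N^2}Pu-b\|_1=\sum_i\sum_{\gamma\in\Gamma_i}|w_i-b_{i,\gamma}|.$$
A sum of absolute deviations is minimized exactly at the medians. When no block is empty, an $\ell_1$-optimal preview is thus obtained by taking a median of the measurements in each block and applying $S_{n^2}$.

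\section{Conclusion}
The STOne reconstruction theorem rests on two properties of reflection about a mean: it undoes itself, and it fixes constants. Together they give $S_{N^2}PS_{n^2}=P$, which reduces the preview equation to fitting one constant per block. The same identity yields the statistics of the preview, and its general form $TPU=P$ characterizes the transform pairs for which the theorem holds.

\end{document}
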